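\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bi}{\bm{\iota}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\data}{\mathcal{D}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The default Dirichlet splitting prior can miss the minimax rate in high-dimensional Bayesian regression tree ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Bayesian tree ensembles such as DART, VCBART and \texttt{sparseVCBART} choose among $R$ splitting variables with a Dirichlet$(\eta/R,\ldots,\eta/R)$ prior.
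Near-minimax guarantees for Dirichlet priors with exponentially large $R$ assume a much smaller Dirichlet parameter than this default.
We show that the default does not share these guarantees, even in a correctly specified model.
We consider Gaussian varying-coefficient models with independent uniform modifiers, a fixed number of bounded orthonormal covariates, a fixed number $M\geq2$ of trees per coefficient, and one non-constant coefficient, which is $\alpha$-H\"older ($\alpha\le1$) in $s$ modifiers.
Ordinary regression is a special case.
If the leaf variance is fixed and $\log R=N^{\xi}$ with $0<\xi<\alpha/(2\alpha+s)$, then the worst-case squared contraction rate, in truncated $L_2$ loss, is $N^{-2\alpha/(2\alpha+s)}\log R$ up to a factor $N^{o(1)}$.
Thus $\log R$ multiplies the nonparametric rate, whereas it enters the minimax rate only additively.
At the unfavorable truths, the posterior also splits on polynomially many irrelevant modifiers.
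For $\alpha=s=1$, every non-constant Lipschitz function is such a truth.
The same worst-case rate holds under the regularized horseshoe of \texttt{sparseVCBART} when $2\alpha>s$, over a shorter range of $\xi$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A varying-coefficient model \citep[VCM;][]{HT93} lets the linear effects of covariates $X_1,\ldots,X_p$ depend on effect modifiers $Z_1,\ldots,Z_R$.
VCBART \citep{Desh24} gives each coefficient its own ensemble of Bayesian additive regression trees \citep[BART;][]{CGM10}.
\citet{GBD25} added global--local shrinkage of the leaf outputs and proposed the resulting method, \texttt{sparseVCBART}, for problems in which $p$ or $R$ may exceed the sample size $N$.

To find the few modifiers that matter, both methods use the splitting prior of \citet{Lin18}, known in ordinary regression as DART.
It draws the probabilities of splitting on each modifier from a Dirichlet$(\eta/R,\ldots,\eta/R)$ distribution.
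The benchmark for such a prior is the minimax squared error for an $\alpha$-H\"older function of $s$ out of $R$ variables,
\begin{equation}
\label{eq:minimax}
N^{-2\alpha/(2\alpha+s)}+N^{-1}s\log(R/s)
\end{equation}
\citep{YT15}.
According to \eqref{eq:minimax}, exponentially many irrelevant modifiers can be tolerated at no cost in the rate.

Existing theory reaches this benchmark, up to logarithms, with other priors.
\citet{RvdP20} place a prior directly on subsets of variables.
\citet{LY18}, for soft trees, and \citet{JR23}, for ordinary trees, replace $\eta/R$ by a multiple of $R^{-1-\varepsilon}$.
\citet{LY18} point out that their theory needs $\varepsilon>0$, while their default is $\varepsilon=0$.
The discrepancy is noted again by \citet{Deng26}, and the default remains in use \citep[e.g.,][]{GD26}.
\citet{GBD25} study contraction and modifier selection with the parameter $\eta/R$, but assume $R=o(\log N)$.
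This leaves open whether the prior used in practice attains \eqref{eq:minimax} when $R$ is exponentially large.

We show that it does not.
Our setting is favorable to the method: the errors are Gaussian, the modifiers are independent and uniform, the covariates are bounded, orthonormal and fixed in number, and only one coefficient varies.
Each ensemble has a fixed number $M\ge2$ of trees, and $\alpha\le1$.
If the leaf variance is fixed and $\log R=N^{\xi}$ with $0<\xi<\alpha/(2\alpha+s)$, our main results (Theorems~\ref{thm:upper} and~\ref{thm:lower}) identify the worst-case squared contraction rate in truncated $L_2$ loss as
\begin{equation}
\label{eq:main}
N^{-2\alpha/(2\alpha+s)+o(1)}\times\log R .
\end{equation}
Under the regularized horseshoe of \texttt{sparseVCBART}, \eqref{eq:main} holds for $0<\xi<(\alpha-s/2)/(2\alpha+s)$.
The slow rate is not confined to specially built functions.
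With a fixed leaf variance and $\alpha=s=1$, it is the exact rate at every non-constant Lipschitz function, including $\beta(\bz)=z_1$ (Theorem~\ref{thm:lipschitz}).
At such a function the posterior uses $N^{1/3+o(1)}$ distinct irrelevant modifiers (Theorem~\ref{thm:selection}).

The cause is the Occam penalty on the leaf outputs.
Suppose that a tree must make many corrections of a small size $h$.
It can first split on an irrelevant modifier, keep a fraction $w$ of the observations, and apply corrections of size $h/w$ to those alone.
The average fit is unchanged, but each leaf output may now range over an interval $1/w$ times longer, so the prior mass is much larger.
For any one irrelevant modifier, this \emph{diluted} tree fits badly.
Averaging the likelihood over exponentially many modifiers removes the loss of fit, and the default prior charges almost nothing for that average.
The posterior therefore prefers inaccurate diluted trees to accurate ones.

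Earlier lower bounds for Bayesian forests, such as that of \citet{HJ26}, rest on the trees' inability to approximate the truth.
Here the prior puts ample mass near the truth, and every fractional posterior \citep{BPY19} has the optimal exponent.
The closest precedent is the purpose-built density estimation prior of \citet{BSW99}, whose posterior is captured by densities that track the data.
Our averaging step is a second-moment argument of the kind used for the random energy model \citep{Der81} and is related to soft covering \citep{Wyn75}.
Comparing a restricted integral with the marginal likelihood is a standard route to lower bounds \citep{Cas08}.
The new ingredients are the dilution construction and a bound on the prior mass of accurate ensembles that is sharp in the leading constant of its exponent.

\section{Model}
\label{sec:model}

The data $\data$ consist of $N$ independent triples $(\bx_i,y_i,\bz_i)$ with $\bx_i=(1,x_{i1},\ldots,x_{ip})^\top$, $\bz_i\in[0,1]^R$, and
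\[
y_i=\bx_i^\top\bbeta(\bz_i)+\sigma\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,1).
\]
Each component of $\bbeta=(\beta_0,\ldots,\beta_p)$ is a sum of $M$ regression trees.
A tree has decision rules $\{Z_r<t\}$ at its internal nodes, which we call splits, and a scalar output, or jump, at each leaf.
We identify each node with the box of points that reach it.
The case $p=0$ is nonparametric regression.

\subsection{Prior Specification}

\textbf{Decision tree prior.}
A node at depth $i\ge0$ splits with probability $\pi_i$, independently of the other nodes.
In ensemble $k$, splitting variables are drawn independently from $\btheta_k\sim\mathrm{Dirichlet}(\eta_k/R,\ldots,\eta_k/R)$.
The cutpoint is uniform on the corresponding side of the node.
The decision trees of different ensembles are independent.

\textbf{Jump prior.}
The jumps in ensemble $k$ are conditionally independent $\mathcal N(0,\varsigma_k^2)$ variables.
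In DART and VCBART the scales $\varsigma_k$ are \emph{fixed} positive constants.
\texttt{sparseVCBART} uses the \emph{regularized horseshoe} \citep{PV17},
\[
\varsigma_k^{-2}=\bar c^{\,-2}+(\tau\lambda_k)^{-2},\qquad \lambda_k\sim\mathcal C^+(0,1),\qquad\tau\sim\mathcal C^+(0,\tau_0).
\]
The slab variance $\bar c^{\,2}$ and the noise variance $\sigma^2$ have fixed inverse-gamma priors.
These variables are independent of each other and of the decision trees.

\section{Theoretical Results}
\label{sec:theory}

We assume that the data come from the model with parameters $(\bbeta_0,\sigma_0)$, and we write $P_0$ and $\E_0$ for probability and expectation.

\textbf{Notation.}
Fix $\alpha\in(0,1]$, an integer $s\ge1$, and $L>0$.
Let $\mathcal H$ be the set of functions on $[0,1]^s$ whose supremum norm and $\alpha$-H\"older seminorm sum to at most $L$.
Put
\[
a=\frac{\alpha}{2\alpha+s},\qquad b=\frac{s}{2\alpha+s}=1-2a .
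\]
With $|\cdot|$ the Euclidean norm, our two losses are
\[
d^2(\bbeta,\bbeta_0)=\int\min\{|\bbeta-\bbeta_0|^2,1\}\,d\bz,\qquad
\|\bbeta-\bbeta_0\|_N^2=\frac1N\sum_{i=1}^N|\bbeta(\bz_i)-\bbeta_0(\bz_i)|^2 .
\]
Lower bounds for $d$ also hold for the untruncated $L_2$ distance.

\subsection{Posterior contraction}

We make three assumptions about the data.
\begin{itemize}
\item[\textbf{(A1)}] The numbers $p\ge0$, $M\ge2$ and $\sigma_0>0$ are fixed. The $(\bx_i,\bz_i,\epsilon_i)$ are i.i.d., and $\bx_i$, $\bz_i$ and $\epsilon_i$ are mutually independent. The vector $\bz_i$ is uniform on $[0,1]^R$, $|\bx_i|\le D$ for a constant $D$, and $\E\,\bx_i\bx_i^\top=I$.
\item[\textbf{(A2)}] For one index $j\in\{0,\ldots,p\}$, $\beta_{0,j}(\bz)=f_0(z_1,\ldots,z_s)$ with $f_0\in\mathcal H$. The other true coefficients are fixed constants, possibly zero.
\item[\textbf{(A3)}] $\log R=N^{\xi+o(1)}$ for some $0<\xi<b$.
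\end{itemize}
Under \textbf{(A3)} the second term of \eqref{eq:minimax} is negligible, so the minimax squared rate is $N^{-2a}$.
For the prior, we allow any combination of the following alternatives.
\begin{itemize}
\item[\textbf{(P1)}] Either $\pi_i=0.95(1+i)^{-2}$ \citep{CGM10}, or $\pi_i=\gamma^i$ for a fixed $\gamma\in(0,1/2)$ \citep{RS19}.
\item[\textbf{(P2)}] Either the $\eta_k$ are i.i.d.\ with $\Pi(1\le\eta_k\le2)\ge R^{-C}$ for a constant $C$, and we set $\chi=0$; or they all equal a number $\eta_N$ with $\log(1/\eta_N)=N^{\chi+o(1)}$, where $0<\chi\le\xi$.
\item[\textbf{(P3)}] Either the jump scales are fixed, and we set $\nu_0=0$; or they follow the regularized horseshoe with a non-random $\tau_0\in[N^{-C},C]$, and we set $\nu_0=b/2$.
\end{itemize}
We call $\chi=0$ the \emph{default} case.
It includes $\eta_k=1$ and every fixed Beta hyperprior on $\eta_k/(\eta_k+R)$, in particular those of DART and \texttt{sparseVCBART}.
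The Dirichlet parameter $R^{-1-\varepsilon}$ of earlier theory has $\chi=\xi$.

We begin with upper bounds, which follow the usual testing approach.

\begin{theorem}
\label{thm:upper}
Under \textbf{(A1)}--\textbf{(A3)} and \textbf{(P1)}--\textbf{(P3)}, for every $\varepsilon>0$,
\[
\sup_{f_0\in\mathcal H}\E_0\,\Pi\big(d^2(\bbeta,\bbeta_0)>N^{-2a+\xi-\chi+\varepsilon}\bigm|\data\big)\longrightarrow0 .
\]
If the likelihood is raised to a fixed power $\varrho\in(0,1)$, the same holds with threshold $N^{-2a+\varepsilon}$.
\end{theorem}

We prove Theorem~\ref{thm:upper} in Section~\ref{sec:proof-upper}.
The factor $N^{\xi-\chi}$ comes from counting the sets of modifiers that the trees can use.
Our main theorem shows that the posterior really does pay it.

\begin{theorem}
\label{thm:lower}
Assume \textbf{(A1)}--\textbf{(A3)} and \textbf{(P1)}--\textbf{(P3)}, and let
\[
0<u<\min\{\xi-\chi,\ a-\nu_0\}.
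\]
There is a sequence of functions $f_0=f_{0,N}\in\mathcal H$ along which
\begin{equation}
\label{eq:lower}
\E_0\,\Pi\Big(\min\big\{d^2(\bbeta,\bbeta_0),\ \|\bbeta-\bbeta_0\|_N^2\big\}\le N^{-2a+u}\Bigm|\data\Big)\longrightarrow0 .
\end{equation}
In particular, if $0<\xi-\chi\le a-\nu_0$, the worst-case contraction rate for $d^2$ over $\mathcal H$ is exactly $N^{-2a+\xi-\chi+o(1)}$.
\end{theorem}

In the default case this is \eqref{eq:main}.
For $\chi>0$, the excess over the minimax rate is $\log R/\log(1/\eta_N)$, up to $N^{o(1)}$.
Moreover, whenever $a>\nu_0$, a prior in \textbf{(P2)} has the minimax exponent if and only if $\chi=\xi$.
The condition $a>\nu_0$ always holds for fixed scales, and it reads $2\alpha>s$ for the horseshoe.

We prove Theorem~\ref{thm:lower} in Section~\ref{sec:proof-lower}.
Lemma~\ref{lem:dilute} bounds the marginal likelihood from below with diluted trees.
Lemmas~\ref{lem:occam} and~\ref{lem:test} bound the contribution of all accurate ensembles from above.
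Both bounds charge a multiple of $\log N$ per leaf, and the two multiples differ by less than $\xi$.
To handle small $\xi$, we must therefore count leaves with the sharp constant, although different trees may cancel each other and may split on any modifiers.

The truth in Theorem~\ref{thm:lower} depends on $N$.
With one relevant modifier, a fixed truth suffices.

\begin{theorem}
\label{thm:lipschitz}
Assume \textbf{(A1)}--\textbf{(A3)} and \textbf{(P1)}--\textbf{(P3)} with $\alpha=s=1$, and fix any non-constant $f_0\in\mathcal H$.
Put $\xi_M=1/\{6(2^{M-1}-1)\}$.
Then \eqref{eq:lower} holds for
\[
0<u<\xi-\chi\ \ \text{with fixed scales},\qquad
0<u<\min\{\xi-\chi-\xi_M,\ 1/6\}\ \ \text{with the horseshoe}.
\]
\end{theorem}

We prove Theorem~\ref{thm:lipschitz} in Section~\ref{sec:proof-lipschitz}.
For the recommended $M=50$, we have $\xi_M<10^{-15}$.
As an example, take DART with $f_0(z_1)=z_1$ and $\log R=N^{1/4}$.
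The minimax squared error is of order $N^{-2/3}$, while posterior draws have $d^2=N^{-5/12+o(1)}$.

These results also constrain uncertainty quantification.
Under \eqref{eq:lower}, with probability tending to one, every credible set of fixed positive level either misses $\bbeta_0$ or has squared $d$-diameter above $N^{-2a+u}$.

\subsection{Modifier selection}

Let $T$ be the total number of splits in all ensembles, and let $U$ be the number of distinct modifiers they use.
At most $s$ of these modifiers are relevant.

\begin{theorem}
\label{thm:selection}
In the setting of Theorem~\ref{thm:lower} or Theorem~\ref{thm:lipschitz}, with the truth and the exponent $u$ given there, for every $0<u'<u$,
\[
\E_0\,\Pi\big(N^{b-\xi+u'}<U\le T\le N^{b}\log^2N\bigm|\data\big)\longrightarrow1 .
\]
\end{theorem}

We prove Theorem~\ref{thm:selection} in Section~\ref{sec:proof-selection}.
Since $\xi<b$, the posterior probability of using only the true modifiers tends to zero.
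For the default prior with fixed scales and a non-constant Lipschitz truth in one modifier, $u'$ can approach $\xi$, so $U=N^{1/3+o(1)}$.
On the polynomial scale, there are then as many false modifiers as there are splits.

\section{Discussion}
\label{sec:discussion}

For the ensembles studied here, the small Dirichlet parameter assumed in earlier theory is needed for the minimax rate.
Replacing $\eta/R$ by $R^{-1-\varepsilon}$ restores the optimal exponent and keeps the update of the splitting probabilities conjugate.
Tempering the likelihood also restores it.
The default prior is thus a widely used prior for which, in a correctly specified model, the ordinary posterior is polynomially slower than every fractional posterior.

Our results concern draws from the exact posterior.
They do not show that the posterior mean or the marginal inclusion probabilities behave badly, and a short Markov chain may never reach the diluted trees.
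They require $\log R$ to grow polynomially, so they do not contradict the statements of \citet{GBD25} for $R=o(\log N)$.
Three cases remain open: polynomially large $R$, the exact exponent when $\xi-\chi>a-\nu_0$, and the horseshoe when $2\alpha\le s$.

\begin{thebibliography}{99}
\small
\bibitem[Barron et al.(1999)]{BSW99} Barron, A., Schervish, M.~J., and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. \emph{Annals of Statistics} 27.
\bibitem[Bhattacharya et al.(2019)]{BPY19} Bhattacharya, A., Pati, D., and Yang, Y. (2019). Bayesian fractional posteriors. \emph{Annals of Statistics} 47.
\bibitem[Castillo(2008)]{Cas08} Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electronic Journal of Statistics} 2.
\bibitem[Chipman et al.(2010)]{CGM10} Chipman, H.~A., George, E.~I., and McCulloch, R.~E. (2010). BART: Bayesian additive regression trees. \emph{Annals of Applied Statistics} 4.
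\bibitem[Deng et al.(2026)]{Deng26} Deng, R., Chakraborty, B., Chen, R., and Tan, Y.~S. (2026). BFTS: Thompson sampling with Bayesian additive regression trees. arXiv:2602.07767.
\bibitem[Derrida(1981)]{Der81} Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. \emph{Physical Review B} 24.
\bibitem[Deshpande et al.(2024)]{Desh24} Deshpande, S.~K., Bai, R., Balocchi, C., Starling, J.~E., and Weiss, J. (2024). VCBART: Bayesian trees for varying coefficients. \emph{Bayesian Analysis}.
\bibitem[Ghosal et al.(2000)]{GGV00} Ghosal, S., Ghosh, J.~K., and van der Vaart, A.~W. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics} 28.
\bibitem[Ghosh et al.(2025)]{GBD25} Ghosh, S., Bhogale, S., and Deshpande, S.~K. (2025). Fitting sparse high-dimensional varying-coefficient models with Bayesian regression tree ensembles. arXiv:2510.08204.
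\bibitem[Ghosh and Deshpande(2026)]{GD26} Ghosh, S. and Deshpande, S.~K. (2026). Multivariate varying-coefficient BART with graphical horseshoe priors. arXiv:2606.29114.
\bibitem[Hastie and Tibshirani(1993)]{HT93} Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. \emph{Journal of the Royal Statistical Society B} 55.
\bibitem[Heo and Jeong(2026)]{HJ26} Heo, J. and Jeong, S. (2026). RoBART: Bayesian additive regression trees with tree-specific rotations. arXiv:2610.10214.
\bibitem[Jeong and Ro\v{c}kov\'a(2023)]{JR23} Jeong, S. and Ro\v{c}kov\'a, V. (2023). The art of BART: Minimax optimality over nonhomogeneous smoothness in high dimension. \emph{Journal of Machine Learning Research} 24.
\bibitem[Linero(2018)]{Lin18} Linero, A.~R. (2018). Bayesian regression trees for high-dimensional prediction and variable selection. \emph{Journal of the American Statistical Association} 113.
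\bibitem[Linero and Yang(2018)]{LY18} Linero, A.~R. and Yang, Y. (2018). Bayesian regression tree ensembles that adapt to smoothness and sparsity. \emph{Journal of the Royal Statistical Society B} 80.
\bibitem[Piironen and Vehtari(2017)]{PV17} Piironen, J. and Vehtari, A. (2017). Sparsity information and regularization in the horseshoe and other shrinkage priors. \emph{Electronic Journal of Statistics} 11.
\bibitem[Ro\v{c}kov\'a and Saha(2019)]{RS19} Ro\v{c}kov\'a, V. and Saha, E. (2019). On theory for BART. \emph{Proceedings of AISTATS}.
\bibitem[Ro\v{c}kov\'a and van der Pas(2020)]{RvdP20} Ro\v{c}kov\'a, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. \emph{Annals of Statistics} 48.
\bibitem[van der Vaart and Wellner(1996)]{VW96} van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Wyner(1975)]{Wyn75} Wyner, A.~D. (1975). The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory} 21.
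\bibitem[Yang and Tokdar(2015)]{YT15} Yang, Y. and Tokdar, S.~T. (2015). Minimax-optimal nonparametric regression in high dimensions. \emph{Annals of Statistics} 43.
\end{thebibliography}

\newpage
\begin{center}{\large\textbf{Supplementary Materials}}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S1.\arabic{equation}}
\renewcommand{\thelemma}{S1.\arabic{lemma}}

\section{Proofs}

Assumptions \textbf{(A1)}--\textbf{(A3)} and \textbf{(P1)}--\textbf{(P3)} are in force throughout, $N$ is large, and $f_0\in\mathcal H$ may depend on $N$.
The letters $c$ and $C$ denote positive constants that do not depend on $N$ and may change from line to line.
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product under the design distribution.
Set
\[
\ell=\log N,\qquad K=(N/\ell)^b,\qquad h=(\ell/N)^a=K^{-\alpha/s},\qquad\text{so that}\quad Nh^2=K\ell .
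\]
By \textbf{(A3)}, $\log R$ and $\log(1/\eta_N)$ are $o(K)$.
Let $\kappa=0$ for the first prior in \textbf{(P1)} and $\kappa=b\log_2(1/\gamma)$ for the second.
Finally, write $\Delta=\bbeta-\bbeta_0$, $d=d(\bbeta,\bbeta_0)$ and $r_i=y_i-\bx_i^\top\bbeta_0(\bz_i)$.

Let $\Lambda(\bbeta,\sigma)$ be the likelihood ratio against the truth, and let $\calZ=\int\Lambda\,d\Pi$.
For a parameter set $\mathcal B$, a data event $\calA$ and a number $F$, Fubini's theorem gives the familiar bound \citep[see][]{GGV00}
\begin{equation}
\label{eq:basic}
\E_0\Pi(\mathcal B\mid\data)\le P_0(\calA^c)+P_0(\calZ<e^{-F})+e^{F}\int_{\mathcal B}P_{\bbeta,\sigma}(\calA)\,d\Pi .
\end{equation}
If $\mathcal B$ depends on the data, the integral becomes $\int P_{\bbeta,\sigma}(\calA,\ (\bbeta,\sigma)\in\mathcal B)\,d\Pi$.

\subsection{Tree sizes and small-ball probabilities}

\begin{lemma}
\label{lem:size}
For all large $t$, $\Pi(T\ge t)\le e^{-t}$.
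Uniformly over $t\le CK$,
\[
\Pi(T\ge t)\le\exp\{-\kappa t\ell+o(K\ell)\}.
\]
\end{lemma}

\begin{proof}
There are $M'=M(p+1)$ trees, and at most $2^{2k+M'}$ forest shapes with $k$ splits.
Let $i=\lfloor\log_2(t/\log t)\rfloor$.
Fewer than $M'2^i$ nodes have depth below $i$, so
\[
\Pi(T\ge t)\le2^{M'}\sum_{k\ge t}\big(4\pi_i^{\,1-M'/\log t}\big)^k .
\]
The first claim follows because $\pi_i\to0$.
The second is trivial if $\kappa=0$ or $t<K/\ell$.
Otherwise it follows from $\pi_i=N^{-\kappa+o(1)}$.
\end{proof}

We bound $\calZ$ from below by integrating over neighborhoods of template forests.
Our templates have $O(K)$ splits, every root is split, and the depth is at most $\log_2K+O(1)$.
Their cutpoints in $z_1,\ldots,z_s$ are multiples of $1/q$ for an integer $q=O(K)$, and their fitted values are bounded.
A \emph{dyadic tree} halves $z_1,\ldots,z_s$ in turn until its leaves are equal cubes of side at most $1/2$.
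We use four facts.

\emph{(i) Shape.}
Non-root nodes are terminal with probability at least $1/2$.
Hence a template shape with $t$ splits has probability at least $\exp\{-\kappa t\ell-o(K\ell)\}$.

\emph{(ii) Splitting variables.}
In one ensemble, assign $t$ splits to prescribed coordinates in $\{1,\ldots,s\}$, and $G$ further splits to prescribed distinct coordinates above $s$.
Let $t_r$ be the number assigned to coordinate $r$.
Given $\eta\le2$, the probability of the assignment is, in rising factorials,
\[
\frac{\prod_r(\eta/R)^{(t_r)}}{\eta^{(t+G)}}
\ge\Big(\frac{\eta\wedge1}{R}\Big)^{s+G}\frac{\prod_{r:t_r>0}(t_r-1)!}{(t+G+1)!}
\ge\Big(\frac{\eta\wedge1}{R}\Big)^{s+G}\frac{s^{-t}}{(t+G+1)^{s+G+1}} .
\]
The last step uses $\prod_{r\le s}t_r!\ge t!\,s^{-t}$.
By \textbf{(P2)}, the unconditional probability is at least
\begin{equation}
\label{eq:labels}
R^{-G}\exp\{-O(K)-GN^{\chi+o(1)}\}.
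\end{equation}

\emph{(iii) Scales.}
Let $S\in[N^{-1},1]$ under the horseshoe, and let $S=1$ for fixed scales.
With prior probability at least $N^{-C}$, we have $\varsigma_j\asymp S$, $\varsigma_k\asymp1$ for $k\ne j$, and $|\sigma-\sigma_0|\le N^{-3}$.
For the horseshoe, it suffices that $\bar c$, $\tau$, $\tau\lambda_j/S$ and $\tau\lambda_k$ ($k\neq j$) all lie in $[1,2]$.

\emph{(iv) Pinned parameters.}
To \emph{pin} a cutpoint or jump is to restrict it to within $N^{-3}$ of its template value.
Pinning a cutpoint has conditional probability at least $N^{-3}$.
Given (iii), pinning a jump of ensemble $k$ at $\mu$ has probability at least $cN^{-3}\exp(-\mu^2/\varsigma_k^2)$.
With $P_0$-probability tending to one, $\max_i|\epsilon_i|\le\ell$ and no $z_{ir}$ with $r\le s$ lies within $N^{-3}$ of a multiple of $1/q$.
On this event, moving pinned cutpoints to their template values moves no observation to another leaf.
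Setting all pinned parameters to their template values, and $\sigma$ to $\sigma_0$, therefore changes $\log\Lambda$ by $o(1)$, uniformly.

\begin{lemma}
\label{lem:basic}
For each $\varrho\in(0,1]$, $\int\Lambda^\varrho\,d\Pi\ge e^{-CK\ell}$ with $P_0$-probability tending to one.
\end{lemma}

\begin{proof}
Let the first tree of ensemble $j$ be dyadic with $\asymp K$ leaves, with jumps equal to the values of $f_0$ at the leaf centers.
Give every other tree one split, at $z_1=1/2$.
For $k\neq j$, the first tree of ensemble $k$ carries the constant $\beta_{0,k}$, and all remaining jumps are zero.
Pin everything and take $S=1$.
By (i)--(iv), this set has prior mass at least $e^{-CK\ell}$.
The template is uniformly within $Ch$ of $\bbeta_0$, so its log-likelihood ratio has mean $-O(K\ell)$ and variance $O(K\ell)$.
Now apply Chebyshev's inequality and (iv).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
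\label{sec:proof-upper}

\begin{lemma}
\label{lem:upper}
We have $\E_0\Pi(T>K\ell^2\mid\data)\to0$.
There is a constant $C$ such that, for any sequence $1\le k\le K\ell^2$,
\[
\E_0\Pi\big(U\le k,\ d^2>C(K\ell^3+k\log R)/N\bigm|\data\big)\to0 .
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:basic} and Lemmas~\ref{lem:size} and~\ref{lem:basic}.
For the second, we may assume $T\le K\ell^2$.
Let $\omega_{\bbeta}(\bx,\bz)$ be $\bx^\top\Delta(\bz)$ clipped to $[-1,1]$.
Since $\omega_{\bbeta}^2\ge(\bx^\top\Delta)^2/\max\{1,D^2|\Delta|^2\}$ and $D\geq1$, \textbf{(A1)} gives $\|\omega_{\bbeta}\|\ge d/D$.

Rounding the cutpoints to multiples of $N^{-4}$ changes $\omega_{\bbeta}$ by at most $1/N$ in norm.
After rounding there are at most $R^k\exp(CK\ell^3)$ collections of decision trees.
For each, $\bx^\top\bbeta(\bz)$ ranges over a linear space of dimension $V\le CK\ell^2$.
A translated and clipped $V$-dimensional space is a VC-subgraph class of index at most $V+2$.
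Its $L_2$ covering number at radius $1/N$ is therefore at most $N^{CV}$ \citep[Theorem 2.6.7 and Lemmas 2.6.15, 2.6.18]{VW96}.
So the functions $\omega_{\bbeta}$ have a $(2/N)$-net $\mathcal W$ of $[-1,1]$-valued functions with $\log|\mathcal W|\le k\log R+CK\ell^3$.

Choose $c_0>0$ such that $|\E\,\mathrm{sgn}(t+\sigma\epsilon_1)|\ge4c_0\min\{|t|,1\}$ for all $t$ and all $\sigma\le2\sigma_0$.
Let $\rho^2=C'(K\ell^3+k\log R)/N$.
Let $\calA$ be the event that $|r_i|\le\sigma_0$ for at least $0.6N$ indices and that
\[
\sum_i\omega(\bx_i,\bz_i)\,\mathrm{sgn}(r_i)\le c_0N\|\omega\|^2\qquad\text{for all }\omega\in\mathcal W\text{ with }\|\omega\|\ge\rho .
\]
For large $C'$, Bernstein's inequality and a union bound give $P_0(\calA)\to1$.

If $\sigma>2\sigma_0$, then $P_{\bbeta,\sigma}(|r_i|\le\sigma_0)<0.4$, so $P_{\bbeta,\sigma}(\calA)\le e^{-cN}$.
If $\sigma\le2\sigma_0$ and $d\ge2D\rho$, let $\omega$ be the net point nearest to $\omega_{\bbeta}$.
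Then $\|\omega\|\ge\rho$, and $\omega\,\mathrm{sgn}(r_i)$ has mean at least $4c_0\|\omega_{\bbeta}\|^2-2/N\ge2c_0\|\omega\|^2$.
Bernstein's inequality gives $P_{\bbeta,\sigma}(\calA)\le e^{-cN\rho^2}$.
Now use \eqref{eq:basic} with $F=CK\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to argue along an arbitrary sequence of truths in $\mathcal H$.
If $\chi=0$, apply Lemma~\ref{lem:upper} with $k=K\ell^2$.

If $\chi>0$, generate the splitting variables by the P\'olya urn.
Each split after the first in an ensemble selects a new variable with conditional probability at most $\eta_N$.
With $k=\lceil2K\ell^2/\log(1/\eta_N)\rceil=N^{b-\chi+o(1)}$, this gives
\[
\Pi(T\le K\ell^2,\ U>k+p+1)\le2^{K\ell^2}\eta_N^k\le e^{-K\ell^2}.
\]
This set has vanishing posterior mass by \eqref{eq:basic}, and Lemma~\ref{lem:upper} applies with $k+p+1$.

For the fractional posterior, use $\varrho x+(1-\varrho)y-x^\varrho y^{1-\varrho}\ge\min\{\varrho,1-\varrho\}(\sqrt x-\sqrt y)^2$.
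The Hellinger affinity of $\mathcal N(t,\sigma^2)$ and $\mathcal N(0,\sigma_0^2)$ is
\[
\Big(\frac{2\sigma\sigma_0}{\sigma^2+\sigma_0^2}\Big)^{1/2}\exp\Big\{-\frac{t^2}{4(\sigma^2+\sigma_0^2)}\Big\}\le1-c\min\{t^2,1\}\qquad\text{for all }\sigma>0.
\]
Hence $\E_0\Lambda^\varrho\le\exp(-cN\|\omega_{\bbeta}\|^2)\le\exp(-cNd^2/D^2)$.
Fubini's theorem and Lemma~\ref{lem:basic} finish the proof.
\end{proof}

\subsection{The marginal likelihood of diluted trees}

From now on, $n$ is a power of two, $q$ is a multiple of $n$, and $n^s\asymp q^s\asymp K$.
We partition $[0,1]^s$ into \emph{blocks} of side $1/n$, and these into \emph{cells} of side $1/q$.

\begin{lemma}[Dilution]
\label{lem:dilute}
Let $S=N^{-\nu+o(1)}\le1$ with $0\le\nu<a$, where $S=1$ if the scales are fixed.
Let $f_c$ be a sum of $M-1$ dyadic trees, each with at most $n^s$ leaves, whose squared jumps sum to $O(S^2K)$.
Let $g$ be constant on each of $J$ boxes obtained by recursively splitting the blocks along cell boundaries.
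Suppose that $\|f_c-f_0\|_\infty$ and $\|g\|_\infty$ are $O(h)$.
Fix
\[
0<\zeta<\min\{\xi-\chi,\ a-\nu\},\qquad\text{and put}\quad\kappa_1=\kappa+a-\nu-\zeta .
\]
Then, with $P_0$-probability tending to one,
\[
\log\calZ\ge-\frac{N}{2\sigma_0^2}\|f_c+g-f_0\|^2-\kappa_1J\ell-C_1n^s\ell,
\]
where $C_1$ depends only on $M$ and $\kappa$.
\end{lemma}

\begin{proof}
\textbf{Construction.}
Choose $\chi'\in(\chi,\xi-\zeta)$ and a power of two $G\asymp KN^{-\chi'}$, and let $w=N^{-\zeta}$.
Pin the ensembles $k\ne j$ as in Lemma~\ref{lem:basic}.
Pin the first $M-1$ trees of ensemble $j$ to the trees forming $f_c$.

For the last tree, start from the dyadic tree whose leaves are the blocks, with its cutpoints pinned.
Call its $G$ nodes at depth $\log_2G$ \emph{regions}.
Take disjoint pools $\mathcal P_1,\ldots,\mathcal P_G\subset\{s+1,\ldots,R\}$, each of size $R'=\lfloor(R-s)/G\rfloor$.
At region $k$, insert a rule $\{Z_{r(k)}<w_k\}$ with \emph{label} $r(k)\in\mathcal P_k$ and $w_k\in[w,2w]$.
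Its right child is a leaf with jump pinned at zero.
Its left child continues the dyadic splitting down to the blocks, and then makes the splits that define $g$.

We allow these last cutpoints to lie within $1/(q\ell)$ of their template values.
We allow the jump on a box in region $k$ to be any $\mu$ for which $w_k\mu$ is within $h/\ell$ of the value of $g$ on that box.
Let $\tilde g$ equal $w_k\mu$ on each perturbed box.
Each block contains $O(1)$ boxes, so $\|\tilde g\|_\infty=O(h)$ and $\|\tilde g-g\|=o(h)$.

\textbf{Prior mass.}
There are at most $2Mn^s$ pinned parameters, and at most $J+Mn^s$ splits.
Each unpinned cutpoint within a block has probability at least $c/\ell$, and each $w_k$ has probability $w$.
Since $h/w=o(S)$, each of the $J$ unpinned jumps has probability at least
\[
\frac{ch}{\ell wS}=N^{-(a-\nu-\zeta)+o(1)}.
\]
The bound \eqref{eq:labels} holds for each of the $(R')^G\ge(R/2G)^G$ choices of labels.
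Their number cancels the factor $R^{-G}$, and what remains is $\exp\{-o(K\ell)\}$ because $\chi'>\chi$.

Let $\vartheta$ collect the cutpoints, jumps, scales and $\sigma$.
Its conditional prior does not depend on the labels.
Let $\E_\vartheta$ denote expectation under that prior, conditioned on the restrictions above.
Facts (i)--(iv) give, for a constant $C_1=C_1(M,\kappa)$,
\begin{equation}
\label{eq:Zavg}
\calZ\ge\exp\{-\kappa_1J\ell-(C_1-1)n^s\ell\}\ \E_\vartheta\bar\Lambda(\vartheta),
\end{equation}
where $\bar\Lambda(\vartheta)$ is the average of $\Lambda$ over the $(R')^G$ choices of labels.

\textbf{Averaging over labels.}
Fix $\vartheta$.
By (iv), we may put the pinned parameters at their template values and take $\sigma=\sigma_0$.
For observation $i$ in region $k$, define
\[
e_i=\frac{x_{ij}(f_0-f_c)(\bz_i)}{\sigma_0},\qquad v_i=\frac{x_{ij}\tilde g(\bz_i)}{\sigma_0},\qquad t_i=\frac{v_i}{w_k},\qquad l_i=(\epsilon_i+e_i)t_i-\frac{t_i^2}2 .
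\]
Then $\bar\Lambda=\exp\{-\sum_i(\epsilon_ie_i+e_i^2/2)\}\prod_{k=1}^GW_k$, where
\[
W_k=\frac1{R'}\sum_{r\in\mathcal P_k}\ \prod_{i\in\text{region }k}\exp\big(l_i\one\{z_{ir}<w_k\}\big).
\]
Condition on all $\bx_i$, $\epsilon_i$ and $z_{i1},\ldots,z_{is}$.
With probability tending to one, $\max_i|\epsilon_i|\le\ell$ and every region holds at most $2N/G$ observations.
On this event $|l_i|\le C\ell h/w=o(1)$.
The $R'$ terms of $W_k$ are conditionally i.i.d., with mean
\[
\bar W_k=\prod_{i\in\text{region }k}(1+V_i),\qquad V_i=w_k(e^{l_i}-1).
\]
The ratio of their second moment to $\bar W_k^2$ is
\[
\prod_{i\in\text{region }k}\Big\{1+\frac{w_k(1-w_k)(e^{l_i}-1)^2}{(1+V_i)^2}\Big\}
\le\exp\Big(\frac{CN\ell^2h^2}{Gw}\Big)=\exp\big(N^{\chi'+\zeta+o(1)}\big)=R^{o(1)}.
\]
By Chebyshev's inequality, $W_k\ge\bar W_k/2$ for all $k$, except with probability $4GR^{o(1)}/R'\to0$.
In that case
\begin{equation}
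\label{eq:annealed}
\log\bar\Lambda\ge-G\log2+\sum_{i=1}^N\big\{\log(1+V_i)-\epsilon_ie_i-e_i^2/2\big\}.
\end{equation}

\textbf{The averaged likelihood.}
We now drop the conditioning, so that the summands in \eqref{eq:annealed} are i.i.d.
We have $e_i,v_i=O(h)$ and $t_i=o(1)$.
Integrating over $\epsilon_i$ gives
\begin{align*}
\E(V_i\mid\bx_i,\bz_i)&=w_k(e^{e_it_i}-1)=e_iv_i+o(h^2),\\
\E(V_i^2\mid\bx_i,\bz_i)&=w_k^2\big(e^{2e_it_i+t_i^2}-2e^{e_it_i}+1\big)=v_i^2+o(h^2),
\end{align*}
and $\E|V_i|^3=O(h^3)$.
Since $V_i\ge-1/2$, we have $|\log(1+V_i)-V_i+V_i^2/2|\le3|V_i|^3$ and $|\log(1+V_i)|\le2|V_i|$.
The sum in \eqref{eq:annealed} therefore has variance $O(K\ell)$ and mean
\[
-\frac N2\E(e_1-v_1)^2+o(K\ell)=-\frac N{2\sigma_0^2}\|f_c+g-f_0\|^2+o(K\ell).
\]
Thus $\log\bar\Lambda(\vartheta)\ge-N\|f_c+g-f_0\|^2/(2\sigma_0^2)-n^s\ell/2$, except with a $P_0$-probability that is $o(1)$ uniformly in $\vartheta$.
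By Fubini's theorem and Markov's inequality, with $P_0$-probability tending to one this inequality holds on a set of $\vartheta$ of conditional prior probability at least $1/2$.
Inserting this in \eqref{eq:Zavg} proves the lemma.
\end{proof}

\subsection{The marginal likelihood of accurate ensembles}

Fix $0<u<a-\nu_0$ and let $\delta^2=N^{-2a+u}$.
Both $h/\delta$ and $\delta^2/h$ tend to zero polynomially fast.

Clip $\beta_j$ to $[-L-1,L+1]$, and average the result over each cell and over $z_{s+1},\ldots,z_R$.
This defines a function $m=m_{\bbeta}$ on $[0,1]^s$ that is constant on cells.
For a function $f$, define the mixed difference
\[
\nabla f(\bz)=\sum_{\bi\in\{0,1\}^s}(-1)^{\iota_1+\cdots+\iota_s}f(\bz+\bi/q),
\]
where the shifts act on the first $s$ coordinates.

For an interior vertex $\bv$ of the cell grid, let $O_{\bv}$ be the open cube of side $2/q$ centered at $\bv$.
It meets $2^s$ cells, and we let $I_{\bv}=\bv-(0,1/q)^s$ be the lowest one.
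If $f$ is constant on cells, $\nabla f[\bv]$ denotes the value of $\nabla f$ on $I_{\bv}$.
We call $\bv$ \emph{active} if $|\nabla m[\bv]|>h/\ell$.
We call a set of interior vertices \emph{separated} if their cubes $O_{\bv}$ are disjoint.

\begin{lemma}[Occam penalty]
\label{lem:occam}
Suppose that $\|f_0\|$ is bounded away from zero, and put $\kappa_2=\kappa+a-\nu_0-u$.
Uniformly over separated sets $\calK$,
\[
\Pi\big(d\le\delta\text{ and every }\bv\in\calK\text{ is active}\big)\le\exp\{-\kappa_2\,2^{1-s}|\calK|\,\ell+o(K\ell)\}.
\]
\end{lemma}

\begin{proof}
\textbf{Reductions.}
If $d\le\delta$, then $|\beta_j|\ge c$ on a set of volume at least $c$.
Given the decision trees and scales, $\beta_j(\bz)\sim\mathcal N(0,M\varsigma_j^2)$ for each $\bz$.
Markov's inequality therefore gives $\Pi(d\le\delta,\ \varsigma_j\le K^{-1/2}/\ell)\le Ce^{-cK\ell^2}$, which is negligible compared with the claimed bound.
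In both cases of \textbf{(P3)} we may thus assume $\varsigma_j\ge N^{-\nu_0-o(1)}$.

Let $\delta_{\bv}^2$ be the average of $\min\{(\beta_j-f_0)^2,1\}$ over $O_{\bv}\times[0,1]^{R-s}$.
If $d\le\delta$, then $\sum_{\bv\in\calK}\delta_{\bv}^2\le q^s\delta^2$, so all but $q^s/\ell^2$ vertices of $\calK$ have $\delta_{\bv}\le\ell\delta$.
There are $e^{O(K)}$ subsets of $\calK$.
It therefore suffices to prove the bound, for every separated $\calK$, for the event
\[
\mathcal E=\{\text{every }\bv\in\calK\text{ is active and has }\delta_{\bv}\le\ell\delta\}.
\]
Condition on the decision trees and the scales.

\textbf{Each active vertex constrains the jumps.}
We have $\nabla\beta_j(\bz)=\sum_A\mu_A\nabla\one_A(\bz)$, where $A$ runs over the leaves of ensemble $j$ and $\mu_A$ is the jump at $A$.
Let $\bz$ be uniform on $I_{\bv}\times[0,1]^{R-s}$.
Let $E_{\bv}$ be the set of $\bz$ at which some $\nabla\one_A(\bz)$ is non-zero.
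This set does not depend on the jumps, and $\nabla\beta_j$ vanishes outside it.

Suppose that $\mathcal E$ holds.
Except for $\bz$ in a set of probability at most $2^s\ell^2\delta^2$, we have $|\beta_j-f_0|\le1$ at all $2^s$ points $\bz+\bi/q$, so no clipping occurs at these points.
Since $|\nabla f_0|=O(h)$, it follows that $\E_{\bz}\min\{(\nabla\beta_j)^2,1\}\le C\ell^2\delta^2$.
By the Cauchy--Schwarz inequality,
\[
h/\ell<|\nabla m[\bv]|\le C\ell\delta\,P_{\bz}(E_{\bv})^{1/2}+C\ell^2\delta^2 .
\]
Hence $P_{\bz}(E_{\bv})\ge ch^2/(\ell^4\delta^2)$.
In particular, $\mathcal E$ is empty unless every $E_{\bv}$ has positive probability, which we now assume.

Draw points $\bz_{\bv}$ uniformly from $E_{\bv}$, independently of each other and of the jumps.
Let $\rho=\ell^4\delta^2/h=o(1)$.
For jumps in $\mathcal E$, Markov's inequality gives $|\nabla\beta_j(\bz_{\bv})|\le\rho$ with probability at least $1-C/\ell^2\ge1/2$.
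By Fubini's theorem,
\begin{equation}
\label{eq:fubini}
\Pi(\mathcal E\mid\text{trees, scales})\le2^{|\calK|}\sup_{\bz_{\bv}\in E_{\bv}}\Pi\Big(\max_{\bv\in\calK}|\nabla\beta_j(\bz_{\bv})|\le\rho\Bigm|\text{trees, scales}\Big).
\end{equation}

\textbf{The rank of the constraints.}
Fix points $\bz_{\bv}\in E_{\bv}$.
To each node $A$ of ensemble $j$, attach the integer vector $\phi_A=(\nabla\one_A(\bz_{\bv}))_{\bv\in\calK}$.
A root has $\phi_A=0$, and a parent's vector is the sum of its children's.
The entry $\nabla\one_A(\bz)$ is non-zero exactly when two conditions hold: for each $r\le s$, the $r$th side of $A$ contains exactly one of $z_r$ and $z_r+1/q$; and for each $r>s$, it contains $z_r$.

Perform the splits of the $M$ trees one at a time, parents first.
Say that $\bv$ is \emph{reached} once some node has a non-zero entry at $\bv$.
Every vertex is eventually reached, because $\bz_{\bv}\in E_{\bv}$.

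Suppose that $\bv$ is first reached when $A$ is split into $A'$ and $A''$.
Then $\phi_A$ vanishes at $\bv$, so $\phi_{A'}$ and $\phi_{A''}$ are both non-zero there.
This is impossible for a split on a coordinate above $s$.
For a split on $r\le s$, the cutpoint must lie in $[z_{\bv,r},z_{\bv,r}+1/q]$.
In each other coordinate $r'\le s$, an endpoint of the side of $A$ must lie in $[z_{\bv,r'},z_{\bv,r'}+1/q]$.
So $O_{\bv}$ contains one of the $2^{s-1}$ corners of the face between $A'$ and $A''$, projected to $[0,1]^s$.
As $\calK$ is separated, one split reaches at most $2^{s-1}$ new vertices.

A split that reaches a new vertex produces a vector outside the span of all earlier vectors.
With $t=\lceil2^{1-s}|\calK|\rceil$, we conclude that $T\ge t$ and that the leaf vectors span a space of dimension at least $t$.

\textbf{Conclusion.}
Choose $t$ linearly independent forms among the $\nabla\beta_j(\bz_{\bv})$, viewed as linear forms in the jumps.
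Let $\Phi$ be their integer coefficient matrix.
They are jointly Gaussian with covariance $\varsigma_j^2\Phi\Phi^\top$, and $\det(\Phi\Phi^\top)$ is a positive integer.
Their density is therefore at most $(2\pi\varsigma_j^2)^{-t/2}$, and the supremum in \eqref{eq:fubini} is at most $(\rho/\varsigma_j)^t$.
Since $\rho/\varsigma_j\le N^{-(a-\nu_0-u)+o(1)}$, integrating over the trees and the retained scales gives the bound
\[
2^{|\calK|}\,N^{-(a-\nu_0-u-o(1))t}\ \Pi(T\ge t).
\]
Lemma~\ref{lem:size} completes the proof.
\end{proof}

The next lemma supplies the likelihood penalty, again with the sharp constant.
It uses a single event for all ensembles, so it incurs no entropy term involving $R$.

\begin{lemma}[Testing the cell averages]
\label{lem:test}
There is an event $\calA$ with $P_0(\calA)\to1$ and the following property.
For each constant $C_2$, uniformly over $(\bbeta,\sigma)$ with $d\le\delta$ and over functions $\omega$ that are constant on cells with $\|\omega\|_\infty\le C_2h$,
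\[
\log P_{\bbeta,\sigma}(\calA)\le-\frac N{\sigma_0^2}\Big\{\langle\omega,m-f_0\rangle-\frac12\|\omega\|^2\Big\}+o(K\ell).
\]
\end{lemma}

\begin{proof}
Let $\psi$ clip its argument to $[-\ell,\ell]$.
For each cell $I$, let $\Psi_I$ be the sum of $x_{ij}\psi(r_i)$ over the observations in $I$.
Define
\[
\calA=\Big\{\sum_I\Psi_I^2\le N\sqrt\ell\Big\}\cap\Big\{\Big|\frac1N\sum_i\psi(r_i)^2-\sigma_0^2\Big|\le\frac1\ell\Big\}.
\]
We have $\E_0\sum_I\Psi_I^2\le N\sigma_0^2$, so $P_0(\calA)\to1$ by Markov's and Chebyshev's inequalities.

Under $P_{\bbeta,\sigma}$, the mean of $\psi(r_i)^2$ is $\E\psi(\sigma\epsilon_1)^2+O(\ell^2\delta)$.
The first term increases with $\sigma$ and equals $\sigma^2+o(1/\ell)$ for bounded $\sigma$.
If $|\sigma^2-\sigma_0^2|>2/\ell$, Hoeffding's inequality gives $\log P_{\bbeta,\sigma}(\calA)\le-cN/\ell^6$.
This suffices, since the main term of the claimed bound is at least $-CNh$.

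Otherwise, let $H_i=\omega(\bz_i)x_{ij}\psi(r_i)/\sigma_0^2$, so that $|H_i|\le Ch\ell=o(1)$.
On $\calA$, the Cauchy--Schwarz inequality gives
\[
\Big|\sum_iH_i\Big|\le Chq^{s/2}N^{1/2}\ell^{1/4}=O(K\ell^{3/4}).
\]
Consequently
\[
\log P_{\bbeta,\sigma}(\calA)\le N\log\E e^{-H_1}+o(K\ell)\le-N\,\E H_1+\{1+o(1)\}\frac N2\E H_1^2+o(K\ell).
\]
The set $\{|\Delta|>1\}$ has volume at most $\delta^2$.
Off this set, $\beta_j$ is not clipped in the definition of $m$, and
\[
\E\{\psi(r_1)\mid\bx_1,\bz_1\}=\bx_1^\top\Delta+O(e^{-c\ell^2}),\qquad
\E\{\psi(r_1)^2\mid\bx_1,\bz_1\}\le\sigma^2+D^2|\Delta|^2 .
\]
Using $\E\,\bx_1\bx_1^\top=I$, we obtain
\[
\sigma_0^2\,\E H_1=\langle\omega,m-f_0\rangle+O(h\ell\delta^2),\qquad
\sigma_0^4\,\E H_1^2\le\sigma^2\|\omega\|^2+O(h^2\ell^2\delta^2).
\]
Both remainders are $o(h^2)$, and $\sigma^2=\sigma_0^2+o(1)$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
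\label{sec:proof-lower}

\begin{proof}
\textbf{The truth.}
Choose $\zeta$ with $u<\zeta<\min\{\xi-\chi,a-\nu_0\}$.
Take $S=1$ for fixed scales and $S=K^{-1/2}$ for the horseshoe, so that $\nu=\nu_0$.
Then $\kappa_2-\kappa_1=\zeta-u>0$.
Fix an integer $B$, and then a constant $\Gamma$, such that
\begin{equation}
\label{eq:BGamma}
\kappa_2B\ge\kappa_1(B+2s)+C_1+2,\qquad 4^{-s-2}(6B)^{-s}\Gamma/\sigma_0^2\ge\kappa_2B+1 .
\end{equation}

Cut $[1/3,2/3]^s$ into $B$ equal slabs along the first coordinate.
Let $\varphi^*$ alternate between $1$ and $-1$ on these slabs and vanish on the rest of $[0,1]^s$.
Choose a Lipschitz function $\varphi$, compactly supported in $(0,1)^s$, with $\|\varphi-\varphi^*\|^2\le2^{-2\alpha-s}\sigma_0^2/\Gamma$.
Extend both functions periodically.
For a small constant $A_0>0$, put
\[
h_0=A_0n^{-\alpha},\qquad f_0(\bz)=L/2+h_0\varphi(n\bz),\qquad f^*(\bz)=L/2+h_0\varphi^*(n\bz).
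\]
The H\"older seminorm of $f_0$ is at most $A_0$ times that of the periodic function $\varphi$.
We can therefore fix $A_0$ so that $f_0\in\mathcal H$ for every $n$.

Let $n$ be the largest power of two with $Nh_0^2\ge\Gamma n^s\ell$, and let $q=6Bn$.
Then $n^s\asymp K$, $h_0\asymp h$, and $Nh_0^2\le2^{2\alpha+s}\Gamma n^s\ell$.
Hence
\begin{equation}
\label{eq:bias}
N\|f^*-f_0\|^2/\sigma_0^2\le n^s\ell .
\end{equation}

\textbf{The marginal likelihood.}
Apply Lemma~\ref{lem:dilute} with $f_c\equiv L/2$ and $g=f^*-L/2$.
The constant $f_c$ needs only $O(1)$ leaves, and $S^2K\ge1$.
In each block, $2s$ splits isolate the middle cube and $B-1$ more create the slabs, so $J=(B+2s)n^s$.
By \eqref{eq:BGamma} and \eqref{eq:bias}, with probability tending to one,
\begin{equation}
\label{eq:Zlow}
\log\calZ\ge-(\kappa_2B-1)n^s\ell .
\end{equation}

\textbf{Accurate ensembles.}
Let $\calK$ be the set of corners of all the slabs in all the blocks.
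The slabs are two cells wide, so $\calK$ is separated.
It has $2^{s-1}(B+1)n^s$ elements, and $|\nabla f^*[\bv]|\ge h_0$ at each of them.
Split $\{d\le\delta\}$ into $\mathcal B_1$, on which at most $n^s$ vertices of $\calK$ are inactive, and the remainder $\mathcal B_2$.
Lemma~\ref{lem:occam} and a union bound over the set of active vertices give
\[
\Pi(\mathcal B_1)\le\exp\{-\kappa_2Bn^s\ell+o(K\ell)\}.
\]

At an inactive vertex of $\calK$ we have $|\nabla(m-f^*)[\bv]|\ge h_0/2$, so $|m-f^*|\ge2^{-s-1}h_0$ on one of the adjacent cells.
On $\mathcal B_2$ there are more than $n^s$ such cells.
Let $\omega=2^{-s-1}h_0\,\mathrm{sgn}(m-f^*)$ on these cells and $\omega=0$ elsewhere.
Then $\langle\omega,m-f^*\rangle\ge\|\omega\|^2\ge4^{-s-1}(6B)^{-s}h_0^2$, and
\[
\langle\omega,m-f_0\rangle-\tfrac12\|\omega\|^2\ge\tfrac12\|\omega\|^2-\|\omega\|\,\|f^*-f_0\|\ge\tfrac14\|\omega\|^2-\|f^*-f_0\|^2 .
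\]
By Lemma~\ref{lem:test}, \eqref{eq:BGamma} and \eqref{eq:bias}, we have $P_{\bbeta,\sigma}(\calA)\le\exp\{-\kappa_2Bn^s\ell+o(K\ell)\}$ on $\mathcal B_2$.
Inserting both bounds and \eqref{eq:Zlow} in \eqref{eq:basic} yields
\[
\E_0\Pi(d\le\delta\mid\data)\le o(1)+2\exp\{-n^s\ell+o(K\ell)\}\to0 .
\]

\textbf{The empirical loss.}
If $d>\delta$, the variables $\min\{|\Delta(\bz_i)|^2,1\}$ are i.i.d.\ in $[0,1]$ with mean above $\delta^2$.
Chernoff's bound gives $P_{\bbeta,\sigma}(\|\Delta\|_N\le\delta/2)\le e^{-N\delta^2/8}$.
Since $N\delta^2/(K\ell)\to\infty$, Lemma~\ref{lem:basic} and the data-dependent form of \eqref{eq:basic} show that $\{d>\delta,\ \|\Delta\|_N\le\delta/2\}$ has vanishing posterior mass.
Running the whole argument with a slightly larger $u$ removes the factor $1/2$ and proves \eqref{eq:lower}.
The statement about the exact rate follows by combining \eqref{eq:lower} with Theorem~\ref{thm:upper}.
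\end{proof}

\subsection{Proof of Theorem~\ref{thm:lipschitz}}
\label{sec:proof-lipschitz}

\begin{proof}
Here $a=b=1/3$, $h=1/K$ and $N=K^3\ell$.
By the last step of the previous proof, it suffices to treat the loss $d$.
Let $B$ be a large integer and $Q$ a large multiple of $2B$, both chosen below.
Let $n$ be the power of two in $(K/2B,K/B]$, and let $q=Qn$.
On each block, let $f_c$ equal the value of $f_0$ at the left endpoint.

\textbf{Representing $f_c$ with small jumps.}
Let $k$ be the smallest power of two with $k^{2^{M-1}-1}\ge n$.
Put $n_i=\min\{n,k^{2^i-1}\}$ for $0\le i\le M-1$.
Let $f^{(0)}=0$, and for $i\ge1$ let $f^{(i)}$ be the left-endpoint approximation of $f_0$ on $n_i$ equal intervals.
Then $f_c=\sum_{i=1}^{M-1}(f^{(i)}-f^{(i-1)})$.
The $i$th term is a dyadic tree whose squared jumps sum to at most $L^2n_i/n_{i-1}^2\le L^2k$.

We may thus take $S=1$ for fixed scales, and $S^2=k/K$ for the horseshoe.
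In the latter case $\nu=1/6-\xi_M$.
In both cases the assumption on $u$ lets us choose $\zeta$ with
\[
u+\nu_0-\nu<\zeta<\min\{\xi-\chi,\ a-\nu\}.
\]
Then $\kappa_2-\kappa_1=2\varepsilon_0$ for some $\varepsilon_0>0$ that does not depend on $B$ or $Q$.

\textbf{A variational problem.}
Consider partitions of $[0,1]$ into intervals whose endpoints are cell boundaries and include all block boundaries.
Call $g$ \emph{admissible} if it is constant on the $J$ intervals of such a partition and $\|g\|_\infty\le L/n$.
Let
\[
F(g)=\frac N{2\sigma_0^2}\|f_c+g-f_0\|^2+\kappa_1J\ell,
\]
and let $F_*$ be its minimum over the partition and $g$.
Lemma~\ref{lem:dilute} gives $\log\calZ\ge-F_*-C_1n\ell$ with probability tending to one.
The partition into $2Bn$ equal intervals shows that $F_*\le C_3K\ell$, with $C_3$ independent of $B$ and $Q$.

Every step function $f$ with $J$ pieces satisfies $\|f-f_0\|\ge c/J$, with $c$ depending only on $f_0$.
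Indeed, $t^{-1}\int_0^{1-t}|f_0(z+t)-f_0(z)|\,dz\to\int|f_0'|>0$ as $t\to0$.
The points $z$ for which $f$ has a jump in $[z,z+t]$ have measure at most $Jt$.
Hence, for small $t$,
\[
ct\le\int_0^{1-t}|f_0(z+t)-f_0(z)|\,dz\le2\|f-f_0\|+LJt^2,
\]
and we take $t$ to be a small multiple of $1/J$.

It follows that $F(g)\ge(C_3+1)K\ell$ whenever $J\le c_2K$, for a small constant $c_2$.
Treating the case $J>c_2K$ separately, we find $c_3>0$, independent of $B$ and $Q$, such that
\begin{equation}
\label{eq:gap}
F(g)+\varepsilon_0J\ell\ge F_*+c_3K\ell\qquad\text{for every admissible }g.
\end{equation}

\textbf{Accurate ensembles.}
Given $\bbeta$ with $d\le\delta$, scan the interior vertices from left to right, and keep each active vertex unless its left neighbor was kept.
The kept vertices form a separated set $\calK(\bbeta)$.
Together with the block boundaries, they cut $[0,1]$ into $J$ intervals, where $n\le J\le|\calK(\bbeta)|+n$.
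An active vertex in the interior of such an interval must be the right end of its first cell.
So on each interval, apart from its first cell, $m$ is within $Qh/\ell$ of a constant $m^\dagger$.

On each interval, let $f_c+g$ be the point of $[f_c-L/n,\,f_c+L/n]$ nearest to $m^\dagger$.
Then $g$ is admissible.
Let $\bar f_0$ be the function obtained by averaging $f_0$ over each cell.
Set $\omega=0$ on the first cell of each interval and $\omega=f_c+g-\bar f_0$ elsewhere.
Because $\bar f_0$ lies in $[f_c-L/n,\,f_c+L/n]$, we have $|\omega|\le2L/n$ and $\omega(m^\dagger-\bar f_0)\ge\omega^2$.
Therefore
\[
\langle\omega,m-f_0\rangle=\langle\omega,m-\bar f_0\rangle\ge\|\omega\|^2-o(h^2).
\]
The omitted cells have total length $J/q$, and $\|\bar f_0-f_0\|\le L/q$.
By orthogonality,
\[
\|f_c+g-f_0\|^2\le\|\omega\|^2+\frac{4L^2J}{n^2q}+\frac{L^2}{q^2}\le\|\omega\|^2+\frac{5L^2J}{n^2q}.
\]
Now $N/(n^2q)\le8B^3\ell/Q$.
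Given $B$, choose $Q$ so large that $20L^2B^3/(\sigma_0^2Q)\le\varepsilon_0$.
Lemma~\ref{lem:test} and \eqref{eq:gap} then give
\begin{align*}
\log P_{\bbeta,\sigma}(\calA)&\le-F(g)+(\kappa_1+\varepsilon_0)J\ell+o(K\ell)\\
&\le-F_*-c_3K\ell+\kappa_2\{|\calK(\bbeta)|+n\}\ell+o(K\ell).
\end{align*}

By Lemma~\ref{lem:occam}, the set $\{d\le\delta,\ \calK(\bbeta)=\calK\}$ has prior mass at most $\exp\{-\kappa_2|\calK|\ell+o(K\ell)\}$.
There are at most $2^q=e^{O(K)}$ sets $\calK$.
Summing over them in \eqref{eq:basic}, and using $n\le K/B$, we obtain
\[
\E_0\Pi(d\le\delta\mid\data)\le o(1)+\exp\big\{-c_3K\ell+(C_1+\kappa_2)K\ell/B+o(K\ell)\big\}.
\]
This tends to zero once $B>(C_1+\kappa_2)/c_3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:selection}}
\label{sec:proof-selection}

\begin{proof}
The bound on $T$ is the first part of Lemma~\ref{lem:upper}, and $U\le T$ always holds.
Apply the second part with $k=N^{b-\xi+u'}$, which lies in $[1,K\ell^2]$ because $0<u'<\xi<b$.
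Outside a set of vanishing posterior mass, $U\le k$ implies
\[
d^2\le C(K\ell^3+k\log R)/N=N^{-2a+u'+o(1)}\le N^{-2a+u}.
\]
By \eqref{eq:lower}, this event also has vanishing posterior mass.
\end{proof}

\end{document}
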